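# Singular Cascades Keep Influence Sketches Small: A Cube-root Law for Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence sketches store reverse cascades, and their cost is the total size of those cascades. Many cascades are *singular*: they contain only their source. The SKIS sketch of Nguyen et al. computes the probability of this event at every node and samples only the other cascades. We ask what these probabilities say about the sizes of the cascades that remain.

We prove that they impose a cube-root law. Suppose that the incoming weights of each node sum to at most one, and that each source is singular with probability at least $s$. Then every reverse cascade has expected size at most $10(n/s^2)^{1/3}$. This holds on all directed networks, even with arbitrary dependence among the edges entering a node. The exponent is optimal and improves the exponent $1/2$ given by branching processes. For Weighted Cascade networks, we determine the worst-case expected cascade size up to a constant factor. On undirected graphs, a SKIS oracle of fixed relative accuracy has expected size $O(n^{4/3})$, whatever the number of edges. We also prove the tail bound $O(k^{-1/2})e^{-\Omega(k^3/n^2)}$ on these networks and extend it to bond percolation on every graph of maximum degree $d$ at $p\le 1/(d-1)$.

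## I. Introduction

Reverse influence sampling [3] underlies most scalable methods for estimating and maximizing influence in networks. One draws a random source, collects the nodes that would have influenced it, and repeats. The number of samples needed is well understood. The size of a sample is usually bounded through the largest influence of a node, which can be linear in the number $n$ of nodes.

Nguyen et al. [1] measured these sizes and found that most reverse cascades contain only their source. Their SKIS sketch computes, for each node $v$, the probability $\gamma_v$ that the cascade from $v$ is non-singular. It accounts for singular cascades exactly and samples the rest. This suggests a question: *do the one-step probabilities $\gamma_v$ also limit how large the non-singular cascades can be?*

Consider the standard Weighted Cascade (WC) setting, in which the incoming weights of each node sum to one. When singular cascades have constant probability, comparison with a critical branching process bounds the expected size by $O(\sqrt n)$. The complete network gives only $\Theta(n^{1/3})$, because large cascades run into themselves. A carefully directed network might seem able to avoid these collisions.

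In this paper, we show that it cannot. Our contributions are as follows.

- We prove that the expected singular mass $\sum_{v\in R}(1-\gamma_v)$ of a cascade $R$ is at most $10(n-\Gamma)^{1/3}$, where $\Gamma=\sum_v\gamma_v$. The result holds for every triggering model with incoming weights summing to at most one, and it localizes to any set of nodes (Theorem 1).
- We show that the worst-case expected cascade size in WC is $\Theta(n^{1/3}\ell^{2/3})$, where $\ell$ measures the longest chain of nodes of in-degree one (Theorem 2). This bounds the size of the SKIS oracle. Theorem 1 also gives a tight rank law: among nodes of in-degree other than one, the $j$-th largest influence is $O(nj^{-2/3})$.
- We bound the whole size distribution, tightly up to constants in the prefactor and exponent (Theorem 3). For percolation at $p\le1/(d-1)$ on any graph of maximum degree $d$, a component of size $An^{2/3}$ then has probability $O(A^{-3/2})e^{-\Omega(A^3)}$ (Theorem 4).

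**Related work.** Tang et al. [4] bound the cost of a sample in terms of the largest influence of a node. Guo et al. [5] reduce this cost in WC by skipping dead edges. Sadeh et al. [6] give oracles whose error is additive for seed sets of small influence. Seddighin [7] and Zhang [8] maximize influence in nearly linear time, a task that does not require small relative error for every seed set.

Lemonnier et al. [9] bound the average influence of a node, which equals the average size of a reverse cascade, by $O(\sqrt n)$ at criticality. They assume that a symmetrized hazard matrix has spectral radius about one, whereas in WC this radius can be of order $\sqrt n$. To our knowledge, no exponent below $1/2$ was known for arbitrary directed networks.

For undirected percolation on any $d$-regular graph, Nachmias and Peres [10] bound the probability of a component larger than $An^{2/3}$ by $8A^{-3/2}$. Hutchcroft's tightness inequality [13] improves this to $O(e^{-\Omega(A)})$. Cubic exponents are known for complete graphs [11] and random regular graphs [10], [12].

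Our proofs borrow several standard ideas. Eq. (3) is a form of the Aizenman–Newman inequality [14], and Lemma 3 uses the stopping rule of [10]. Lemma 4 starts from the product bound used in [9], and its version in Theorem 4 uses the edge messages of [20]. The marks in Section V are a ghost field [15]. The main new step is Lemma 2, which applies the last-exit decomposition of a random walk [17] at the dead ends of a cascade.

**Organization.** Section II gives the models, and Section III proves the cube-root law. Section IV applies it to influence oracles, and Section V treats the size distribution. Other diffusion models appear in Section VI, matching lower bounds in Section VII, and the conclusion in Section VIII. The remaining proofs are in the Appendix.

## II. Preliminaries

Let $\mathcal G=(V,E,w)$ be a directed network on $n$ nodes, without loops or parallel edges.

### A. Triggering and Independent Cascade Models

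In a *triggering model* [2], each node $v$ draws a random set $T_v$ of in-neighbors, independently of all other nodes. The edge $(u,v)$ is *live* if $u\in T_v$, and $w(u,v)=\Pr[u\in T_v]$. In the *Independent Cascade* (IC) model, all edges are independent. WC is the IC model with $w(u,v)=1/d_{in}(v)$. An undirected edge stands for two opposite directed edges.

**Definition 1 (Normalized model).** A triggering model is *normalized* if $\mathbb E|T_v|=\sum_u w(u,v)\le1$ for every $v$.

**Reverse Cascades.** For $U\subseteq V$, the cascade $R(U)$ is the smallest set that contains $U$ and contains $T_v$ whenever it contains $v$. We write $R(r)$ for a single source $r$. The influence of a seed set $S$ is
$$\mathbb I(S)=\sum_{r\in V}\Pr[R(r)\cap S\neq\emptyset].$$
We use two elementary facts throughout. The event $v\in R(U)$ does not depend on $T_v$. The event $R(U)=Y$ depends only on the sets $T_v$ with $v\in Y$.

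For IC we also use Harris's inequality [16]: increasing functions of independent edges have nonnegative covariance.

**Table I. Notation**

| Notation | Description |
|---|---|
| $\gamma_v,\ \Gamma$ | $\gamma_v=\Pr[T_v\ne\emptyset]$ and $\Gamma=\sum_v\gamma_v$ |
| $c(A)$ | $\sum_{v\in A}c_v$, for node weights $c_v$ |
| $\ell$ | Number of nodes in a longest chain (Section IV) |
| $C,\ \kappa$ | Positive absolute constants, which may change between statements |

### B. Singular Cascades and the SKIS Sketch

A node $v$ is a *dead end* if $T_v=\emptyset$. The cascade $R(v)$ is *singular* exactly when $v$ is a dead end, which has probability $1-\gamma_v$.

An *IIS sample* is a cascade from a uniform source, conditioned on being non-singular. (To obtain this law from Alg. 1 of [1], Lines 4–6 should range only over the in-neighbors after the selected one.) A SKIS sketch $\mathcal R$ consists of independent IIS samples and estimates $\mathbb I(S)$ by
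$$\frac{|\{R\in\mathcal R:R\cap S\ne\emptyset\}|}{|\mathcal R|}\,\Gamma+\sum_{v\in S}(1-\gamma_v).$$
Let $0<\epsilon,\delta<1$. By [1, Lemma 7] and $\mathbb I(S)\ge1$, any given nonempty $S$ is estimated within relative error $\epsilon$ with probability at least $1-\delta$ when
$$|\mathcal R|=\Big\lceil\Big(\frac{2\Gamma}{n}+\frac{2\epsilon}{3}\Big)\frac{n}{\epsilon^2}\ln\frac2\delta\Big\rceil. \tag{1}$$

**Limits of Existing Bounds.** In a normalized model with $1-\gamma_v=\Omega(1)$, branching comparison gives $\Pr[|R(r)|\ge k]=O(k^{-1/2})$. Summing up to $k=n$ gives $O(\sqrt n)$. In undirected percolation one can do better, because a component of size $k$ has $k$ sources [10]. A large directed cascade may have only one source, so that argument is unavailable.

## III. The Cube-root Law

**Theorem 1.** *In any normalized triggering model, let $0\le c_v\le1-\gamma_v$ for all $v$. Then every source $r$ satisfies*
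$$\mathbb E\,c(R(r))\le 10\,c(V)^{1/3}.$$

With $c_v=1-\gamma_v$, a cascade contains at most $10(n-\Gamma)^{1/3}$ dead ends in expectation. If $1-\gamma_v\ge s>0$ on a set $A$, then taking $c=s\mathbf 1_A$ gives
$$\mathbb E|R(r)\cap A|\le10\,(|A|/s^2)^{1/3}. \tag{2}$$

For the proof, fix $c$ and put $X=\max_r\mathbb E\,c(R(r))$.

### A. Damped Cascades

For $\theta\in[0,1]$, *mute* each node $v$ independently with probability $\theta c_v$, replacing $T_v$ by $\emptyset$. Let $\chi_U(\theta)$ be the expectation of $c(R(U))$ in this damped model. It is a polynomial in $\theta$.

**Lemma 1.** *For $0<\theta\le1$, we have $\chi_U(\theta)\le|U|/\theta$ and*
$$-\chi_U'(\theta)\le X\chi_U(\theta). \tag{3}$$

**Counting Collisions at Dead Ends.** The next lemma is where the finite size of the network enters.

**Lemma 2.** *For $0<\theta\le1$, we have $-\theta\chi_U'(\theta)\le\sqrt{c(V)\,|U|}$.*

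The derivative measures how much a cascade would grow if one of its dead ends were revived. If this growth is large, a random walk from the dead end is likely never to return to the cascade. A walk can leave a set for the last time only once, which limits the number of such dead ends. No correlation inequality is needed, so the edges entering a node may be dependent.

### B. From One Source to Many

**Lemma 3.** *Let $H\ge1$ and $D\ge0$. If $\chi_U(0)\le D|U|$ whenever $|U|\ge H$, then $X\le2H+D$.*

**Proof of Theorem 1.** If $X<8$, then $X\le c(V)$ gives $X^3\le64\,c(V)$. Otherwise put $\theta_1=(\ln2)/X$ and $\theta_2=8/X\le1$. Integrating (3) over $[0,\theta_1]$ and Lemma 2 over $[\theta_1,\theta_2]$ gives
$$\chi_U(0)\le2\chi_U(\theta_1)\le\frac{2|U|}{\theta_2}+2\ln\frac{\theta_2}{\theta_1}\sqrt{c(V)|U|}\le\frac X4|U|+5\sqrt{c(V)|U|}.$$
Lemma 3 with $H=X/8$ now yields
$$X\le\frac X4+\frac X4+5\sqrt{8c(V)/X}.$$
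Hence $X^3\le800\,c(V)$. ∎

## IV. Size of the SKIS Influence Oracle

**Cascades in WC Networks.** Let $B$ be the set of nodes whose in-degree is not one. In WC, every $v\in B$ has $1-\gamma_v\ge1/4$. Nodes outside $B$ are never dead ends.

The *chain* of a node is obtained by starting there and following unique in-edges backward, until a node of $B$ is reached or a node repeats. Let $\ell$ be the largest number of distinct nodes in a chain. Thus $\ell=1$ if no node has in-degree one, and $\ell\le2$ on every undirected graph.

**Theorem 2.** *In every WC network, every source satisfies $\mathbb E|R(r)|\le27\,n^{1/3}\ell^{2/3}$. The bound is tight up to a constant factor for all $\ell\le n/3$.*

**Sketch Size and Construction Time.** An IIS sample can be drawn by choosing a uniform node of positive in-degree and rejecting singular outcomes. Each trial succeeds with probability at least $1-1/e$, so conditioning increases the expected size by at most a constant factor.

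Assume that in-neighbor arrays are given and that geometric variates take constant time. Skipping dead edges as in [5] then draws $T_v$ in time $O(1+|T_v|)$, which is $O(1)$ in expectation. Together with (1), this gives the following.

**Corollary 1.** *On every WC network, the SKIS oracle with the sample count (1) has expected size and expected construction time*
$$O\big(n^{4/3}\ell^{2/3}\epsilon^{-2}\ln(2/\delta)\big).$$

For fixed accuracy, the time is sublinear in the input on undirected graphs with $\omega(n^{4/3})$ edges. Branching comparison gives only $n^{3/2}$ in place of $n^{4/3}$.

**Number of Influential Nodes.** Since $\sum_{v\in A}\mathbb I(\{v\})=\sum_r\mathbb E|R(r)\cap A|$, we may apply (2) to the $j$ most influential nodes.

**Corollary 2.** *In a normalized triggering model, the $j$-th largest influence among nodes with $1-\gamma_v\ge s$ is at most $10\,n\,(sj)^{-2/3}$. In WC, the $j$-th largest influence in $B$ is at most $26\,n\,j^{-2/3}$.*

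Thus only $O(x^{-3/2})$ nodes of $B$ can each influence a fraction $x$ of a WC network, regardless of its size or degrees.

## V. Distribution of Cascade Sizes

**Theorem 3.** *Consider a normalized IC network with all weights at most $1/2$, or WC on an undirected graph. For every source $r$ and every $k\ge1$,*
$$\Pr[|R(r)|\ge k]\le \frac{C}{\sqrt k}\exp\Big(-\frac{k^3}{(600n)^2}\Big). \tag{4}$$

The first case includes all directed WC networks without nodes of in-degree one. We have not optimized the constants. Independence matters here: if $T_r=V\setminus\{r\}$ with probability $1/(n-1)$ and $T_r=\emptyset$ otherwise, the cascade has size $n$ with probability $1/(n-1)$.

### A. Two Sufficient Properties

Explore $R=R(r)$ recursively, starting with only $r$ discovered. To *expand* $v$, reveal its in-edges from undiscovered nodes. The tails of the live ones become discovered and are the *children* of $v$. Then expand the children one after another. We use two properties of an IC network.

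- **(P1)** Given everything revealed earlier, the number $\xi$ of children of the node being expanded satisfies $\mathbb E\xi\le1$ and $\Pr[\xi=0]\ge1/4$.
- **(P2)** Every $U\subseteq V$ satisfies $\mathbb E|R(U)|\le5\sqrt{n|U|}$.

**Lemma 4.** *Every normalized IC network with weights at most $1/2$ satisfies (P1) and (P2).*

### B. Short Witnesses for Large Cascades

We weight each cascade by $e^{\beta|R|}$. This amounts to conditioning on a random set of marked nodes being reached. The marks are spanned by a small live tree, and (P2) limits the cascade that such a tree can generate.

For $0<a<1$, put
$$\lambda=a^2/4,\qquad h=\frac{\lambda}{1+\lambda},\qquad \rho=\Big(1-\frac h{2a}\Big)^{-1}.$$
Mark each node of $R$ independently with probability $h$, and let $M$ be the marked set. Let $J$ count the nodes of the exploration tree that have a marked descendant, where each node is its own descendant.

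**Lemma 5.** *Under (P1), $\Pr[M\ne\emptyset]\le a$ and $\mathbb E[\rho^J2^{-|M|}]\le1$.*

**Lemma 6.** *Let $\mu=\mathbb E|R|$ and $Z(\beta)=\mathbb Ee^{\beta|R|}$. Under (P1) and (P2), for $0<\beta\le1/5$,*
$$Z'(\beta)\le2\mu+225\,n\sqrt\beta\,(Z(\beta)-1).$$

**Lemma 7.** *Properties (P1) and (P2) imply (4).*

**Proof of Theorem 3.** Lemmas 4 and 7 give the first case. For WC on an undirected graph, set the incoming weight of every degree-one node to zero. The new network falls under the first case. Cascades from sources of degree other than one are unchanged, because a degree-one node enters such a cascade only after its neighbor.

A source $r$ of degree one with neighbor $x$ has $R(r)=\{r\}\cup R(x)$, and this set has size two if $x$ also has degree one. Since $(k-1)^3\ge k^3-3n^2$ for $k\le n$, the extra node affects only $C$. ∎

## VI. Extensions to Other Diffusion Models

**Uniform IC and bond percolation.** Give both directions of every undirected edge the weight $p$. The exploration tests each undirected edge at most once. Hence $R(r)$ has the law of the component of $r$ in bond percolation, as observed by Karp [18].

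**Theorem 4.** *Let a graph have $n$ nodes and maximum degree at most $d$, where $d\ge3$, and let $p\le1/(d-1)$. For $A\ge1$, the largest percolation component satisfies*
$$\Pr\big[|\mathcal C_{\max}|\ge An^{2/3}\big]\le CA^{-3/2}e^{-\kappa A^3}.$$
*The constants depend on neither $d$ nor the graph.*

**Continuous-time model.** Suppose that edges have independent delays, and let $p(u,v)$ be the probability that the delay of $(u,v)$ is within the deadline. The timed cascade is contained in the IC cascade with weights $p(u,v)$, which has the same $\gamma_v$. Theorems 1 and 3 therefore apply whenever these weights meet their hypotheses.

**Linear Threshold model.** This is the triggering model with $|T_v|\le1$ [2]. It shows that singular cascades are necessary for (2). Arrange the nodes in layers of two, and give each node weight $1/2$ from both nodes of the preceding layer. Outside the first layer, no cascade is singular. Every cascade runs back to the first layer, so the average size is $\Theta(n)$.

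## VII. Extremal Networks

Our results concern the worst case, so we test them against explicit networks in place of experiments. All examples use the following estimate. Sharper asymptotics are classical [11], and we include a short proof for completeness.

**Lemma 8.** *In WC on the complete network with $q\ge3$ nodes, for $2\le k\le q$,*
$$\Pr[|R(r)|=k]\ge\kappa\,k^{-3/2}\exp\big(-8k^3/(q-1)^2\big).$$

**Mean and Tail.** Summing over $2\le k\le q^{2/3}$ gives $\mathbb E|R(r)|-1=\Omega(q^{1/3})$. Thus Theorem 1 is tight, with $c_v=1/4$.

For $k\le q/2$, summing over sizes from $k$ to $2k$ gives a tail of $\Omega(k^{-1/2})e^{-O(k^3/q^2)}$. For $k>q/2$, the single term gives the same bound, since $1/k\ge e^{-4k^3/q^2}$. Hence (4) is tight up to its two constants.

**Chains and Sketch Size.** Take $q=\lfloor n/\ell\rfloor\ge3$ directed paths of $\ell$ nodes, and leave the remaining nodes isolated. Add an edge from the last node of each path to the first node of every other path.

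Under WC, the paths met by a cascade form a cascade of the complete network on $q$ nodes. Every path met, except possibly that of the source, is included in full. Each non-isolated source therefore has expected cascade size $\Omega(\ell q^{1/3})=\Omega(n^{1/3}\ell^{2/3})$. This proves the lower bound in Theorem 2. Since $\Gamma=\Omega(n)$, Corollary 1 is also tight for the sample count (1). We claim no lower bound for other kinds of oracle.

**Rank Law.** For $3\le j\le n/2$, take a complete core of $j$ nodes, and give each other node an in-edge from every core node. An outside source reaches the core with probability at least $1-1/e$, and it then collects $\Omega(j^{1/3})$ core nodes in expectation. By symmetry, every core node has influence $\Omega(nj^{-2/3})$, matching Corollary 2.

## VIII. Conclusion

The probabilities that SKIS computes to remove singular cascades also control the cascades it keeps. In every normalized triggering model they give a cube-root law, which determines the worst-case cascade size, SKIS sketch size and influence ranking in WC networks. Networks whose incoming weights can sum to more than one, such as Trivalency networks, are outside Theorem 1. The best constant in the exponent of Theorem 3 remains open.

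## Appendix

### A. Proof of Lemma 1

Write $R=R(U)$ and $T_v^\theta$ for the cascade and triggering sets of the damped model. We have $|R|\le|U|+\sum_{v\in R}|T_v^\theta|$. The event $v\in R$ is independent of $T_v^\theta$, and $\mathbb E|T_v^\theta|\le1-\theta c_v$. Thus
$$\mathbb E|R|\le|U|+\mathbb E|R|-\theta\chi_U(\theta),$$
which is the first claim.

Let $Y_y$ be the damped cascade from $U$ when $y$ is forced to be muted. If $y\notin Y_y$, unmuting $y$ changes nothing. If $y\in Y_y$, unmuting adds exactly the cascade from $T_y\setminus Y_y$ in the damped network restricted to $V\setminus Y_y$.

Given $Y_y=Y\ni y$, the set $T_y$ and the damped sets of the nodes outside $Y$ remain independent, with their original laws. Let $\Delta_Y(y)$ be the conditional expected $c$-weight of the added nodes. The expectation of $c(R)$ is multilinear in the muting probabilities, so differentiation gives
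$$-\chi_U'(\theta)=\sum_y c_y\,\mathbb E\big[\mathbf 1_{y\in Y_y}\Delta_{Y_y}(y)\big]. \tag{5}$$
Restriction and damping only shrink cascades, so $\Delta_Y(y)\le\sum_uw(u,y)X\le X$. Also $\Pr[y\in Y_y]=\Pr[y\in R]$. Substituting into (5) proves (3). ∎

### B. Proof of Lemma 2

Keep the notation above. Consider a random walk that moves from $v$ to $u$ with probability $(1-\theta c_v)w(u,v)$ and dies with the remaining probability. By normalization, it dies at $v$ with probability at least $\theta c_v$.

Start one walk at each node of $U$, and let $G(y)$ be the expected total number of visits to $y$. This is finite if $c_y>0$, and all sums over $y$ below are restricted to such nodes. The edges of a simple path belong to different triggering sets, so they are independent. A union bound over paths gives
$$\Pr[y\in R]\le G(y). \tag{6}$$

For a fixed set $Y\ni y$, let $\mathrm{Es}_Y(y)$ be the probability that a walk from $y$ is not in $Y$ at any positive time. For each walk, the events "the last visit to $Y$ is at node $y$ and time $t$" are disjoint. By the Markov property,
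$$\sum_{y\in Y}G(y)\,\mathrm{Es}_Y(y)\le|U|. \tag{7}$$

We next show that
$$\theta\Delta_Y(y)\le\mathrm{Es}_Y(y). \tag{8}$$
For $u\notin Y$, let $e(u)$ be the probability that a walk from $u$ never enters $Y$. Let $G_Y(u,z)$ be its expected number of visits to $z$ before entering $Y$. Summing over the place where it dies gives $e(u)\ge\theta\sum_{z\notin Y}G_Y(u,z)c_z$. The union bound over paths outside $Y$ then gives
$$\theta\Delta_Y(y)\le\theta\sum_{u,z\notin Y}w(u,y)G_Y(u,z)c_z\le\sum_{u\notin Y}w(u,y)e(u)=:\eta.$$
Since $\eta\le1$, we have $\mathrm{Es}_Y(y)\ge\theta c_y+(1-\theta c_y)\eta\ge\eta$. This proves (8).

Put $f_y=\mathbb E[\mathbf 1_{y\in Y_y}\mathrm{Es}_{Y_y}(y)]$. By (6), $f_y\le G(y)$. The event $T_y^\theta=\emptyset$ has probability at least $c_y$, is independent of $Y_y$, and implies $R=Y_y$. Apply (7) to $Y=R$, take expectations, and keep only this event in the term for $y$:
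$$|U|\ge\sum_yG(y)\,c_yf_y\ge\sum_yc_yf_y^2.$$
By (5), (8) and the Cauchy–Schwarz inequality,
$$-\theta\chi_U'(\theta)\le\sum_yc_yf_y\le\sqrt{c(V)|U|}.\qquad∎$$

### C. Proof of Lemma 3

Explore the undamped cascade from $r$ by revealing one triggering set at a time. Call a node *pending* if it has been discovered but its set has not been revealed. Stop when the number of pending nodes is zero or at least $H$, and let $U$ be the pending set at that time. There are at most $n$ steps.

Processing $v$ changes the pending count from $x$ to at most $x+|T_v|-1$. The count is therefore a supermartingale, and $\mathbb E|U|\le1$.

Let $\psi(x)=x-x^2/(2H)$ on $[0,H]$, and $\psi(x)=H/2$ for $x\ge H$. This function is nonnegative, nondecreasing and concave. For $1\le x<H$ and every integer $j\ge0$,
$$\psi(x+j-1)\le\psi(x)+(j-1)\psi'(x)-\frac{\mathbf 1_{j=0}}{2H}.$$
Processing $v$ thus lowers the conditional expectation of $\psi$ by at least $c_v/(2H)$. The expected total $c$-weight of the processed nodes is at most $2H\psi(1)\le2H$.

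The rest of $R(r)$ is the cascade from $U$ among the unprocessed nodes, whose sets are still unrevealed. Its conditional expected weight is at most $\chi_U(0)\le D|U|$, because $U$ is empty or has at least $H$ nodes. Adding the two parts proves the lemma. ∎

### D. Proof of Theorem 2

The lower bound is in Section VII. For the upper bound, let $\ell_b$ be the largest number of nodes in a chain ending at $b\in B$. Chains ending at different nodes of $B$ are disjoint, so $\sum_b\ell_b\le n$. Apply Theorem 1 with $c_b=\ell_b/(4\ell)$ on $B$ and $c_v=0$ elsewhere. For $R=R(r)$, it gives
$$\mathbb E\sum_{b\in R\cap B}\ell_b\le40\ell\Big(\frac n{4\ell}\Big)^{1/3}\le26\,n^{1/3}\ell^{2/3}.$$

List the chain of $r$, together with the chain of $u$ for each pair $(b,u)$ with $b\in R\cap B$ and $u\in T_b$. The union of these chains is $R$. The expected length of the list is at most $1+\mathbb E|R\cap B|$.

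Each $b\in R\cap B$ ends at least one listed chain, and we assign one such chain to it. The expected number of unassigned chains is then at most one. An assigned chain has at most $\ell_b$ nodes, and any other has at most $\ell$. Hence
$$\mathbb E|R|\le26\,n^{1/3}\ell^{2/3}+\ell\le27\,n^{1/3}\ell^{2/3}.\qquad∎$$

### E. Proof of Lemma 4

Property (P1) follows from normalization and the inequality $1-x\ge4^{-x}$ on $[0,1/2]$.

For (P2), put $g_u=\Pr[u\in R(U)]$. A node $u\notin U$ lies in $R(U)$ exactly when, for some $v$, the edge $(u,v)$ is live and $v$ reaches $U$ while avoiding $u$. These events are increasing, and the one for $v$ has probability at most $w(u,v)g_v$. Harris's inequality gives
$$g_u\le1-\prod_v\big(1-w(u,v)g_v\big).$$
Let $\varphi(x)=x+x^2/2$. For $x,y\in[0,1]$,
$$\varphi(x+y-xy)\le x+y-xy+\tfrac12(x+y)^2=\varphi(x)+\varphi(y). \tag{9}$$
Thus $\varphi(g_u)\le\sum_v\varphi(w(u,v)g_v)$ for $u\notin U$. Sum over all $u$, using $\sum_uw(u,v)\le1$ and $\sum_uw(u,v)^2\le1/2$:
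$$\sum_u\Big(g_u+\frac{g_u^2}2\Big)\le\frac32|U|+\sum_v\Big(g_v+\frac{g_v^2}4\Big).$$
Hence $\sum_ug_u^2\le6|U|$, and $\mathbb E|R(U)|\le\sqrt{6n|U|}$. ∎

### F. Proof of Lemma 5

We prove both claims for the subtree produced by expanding any node $v$, conditional on everything revealed earlier. The induction runs from the greatest possible depth up to the root. Since children are expanded in succession, their conditional bounds multiply.

For every integer $\xi\ge0$,
$$(1-a)^{\xi-1}\ge1-a(\xi-1)+a^2\mathbf 1_{\xi=0}.$$
By induction and (P1), the subtree has no mark with probability at least
$$(1-h)\,\mathbb E(1-a)^\xi\ge(1-h)(1-a)(1+\lambda)=1-a.$$

Let $W_v$ be the value of $\rho^J2^{-|M|}$ within this subtree. Let $\Pi$ be the product of these values over the children of $v$, so that $\mathbb E\Pi\le1$ by induction. The node $v$ contributes to $J$ unless its subtree has no mark, in which case $W_v=\Pi=1$. Therefore
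$$W_v=\rho\,2^{-\mathbf 1_{v\in M}}\,\Pi-(\rho-1)\mathbf 1_{\text{no mark}}.$$
The mark of $v$ is independent of $\Pi$. By the choice of $\rho$,
$$\mathbb EW_v\le\rho(1-h/2)-(\rho-1)(1-a)=1.\qquad∎$$

### G. Proof of Lemma 6

Take $\lambda=e^\beta-1$. Then $a=2\sqrt\lambda<1$ and $a\le2.25\sqrt\beta$. Let $Q$ be the law of the edges and marks after reweighting by $e^{\beta|R|}/Z$. For an edge configuration $\omega$ and a fixed set $F$,
$$Q(\omega,\,M=F)=\lambda^{|F|}\,\mathbf 1_{F\subseteq R(\omega)}\Pr[\omega]/Z. \tag{10}$$
In particular,
$$\mathbb E_Q|R|=Z'/Z,\qquad Q(M=\emptyset)=1/Z,\qquad \mathbb E_Q\big[|R|\mathbf 1_{M=\emptyset}\big]=\mu/Z.$$
Given the edges, the marks keep their original law, so $\mathbb E_Q|M|=h\,\mathbb E_Q|R|$.

*The tree spanning the marks is small.* Lemma 5 and $Z\ge1$ give $\mathbb E_Q[\rho^J2^{-|M|}e^{-\beta|R|}]\le1$. By Jensen's inequality,
$$(\ln\rho)\,\mathbb E_QJ\le(h\ln2+\beta)\,\mathbb E_Q|R|.$$
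Since $\ln\rho\ge h/(2a)$ and $\beta\le\lambda\le5h/4$, we get
$$\mathbb E_QJ\le4a\,\mathbb E_Q|R|. \tag{11}$$

*A small tree generates a small cascade.* Fix $F\ne\emptyset$. A *witness* is a tree directed toward $r$ whose nodes include $F$ and $r$. Then $F\subseteq R$ exactly when some witness is live. List the witnesses in nondecreasing order of their numbers of nodes.

Consider a witness with node set $U$, and condition on its edges being live. The other edges remain independent. Now $R=R(U)$, and $R(U)$ does not depend on the edges of the witness. The event that no earlier witness is live is decreasing, while $|R|$ is increasing. Harris's inequality and (P2) give
$$\mathbb E\big[|R|\ \big|\ \text{this is the first live witness}\big]\le\mathbb E|R(U)|\le5\sqrt{n|U|}.$$
When $M=F$, the exploration tree contains a live witness with $J$ nodes, so the first live witness has $|U|\le J$. By (10), the law of the edges under $Q$ given $M=F$ is their original law given $F\subseteq R$. Averaging over witnesses and over $F$,
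$$\mathbb E_Q\big[|R|\mathbf 1_{M\ne\emptyset}\big]\le5\sqrt n\;\mathbb E_Q\big[\sqrt J\,\mathbf 1_{M\ne\emptyset}\big]\le5\sqrt{n\,\mathbb E_QJ\cdot Q(M\ne\emptyset)}.$$
Insert (11) and multiply by $Z$:
$$Z'-\mu\le10\sqrt{naZ'(Z-1)}\le\tfrac12Z'+50\,na(Z-1).$$
Rearranging and using $a\le2.25\sqrt\beta$ proves the lemma. ∎

### H. Proof of Lemma 7

It suffices to treat integers $k\le n$. First,
$$\Pr[|R|\ge k]\le4/\sqrt k. \tag{12}$$
This is trivial for $k\le4$. Otherwise take $a=2/\sqrt k$ in Lemma 5. A cascade with at least $k$ nodes contains a mark with probability at least $1-(1+1/k)^{-k}\ge1/2$, which gives (12).

Next, Lemma 6, $Z(0)=1$ and Grönwall's inequality give
$$Z(\beta)-1\le2\mu\beta\exp(150\,n\beta^{3/2}).$$
Choose $\beta=(k/300n)^2$ and put $x=\beta k$, so that $150\,n\beta^{3/2}=x/2$. Markov's inequality and $\sinh(x/2)\ge(x/4)e^{x/4}$ give
$$\Pr[|R|\ge k]\le\frac{Z(\beta)-1}{e^x-1}\le\frac\mu k\cdot\frac{x}{\sinh(x/2)}\le\frac{4\mu}k\,e^{-k^3/(600n)^2}. \tag{13}$$

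Let $K=\lceil2(600n)^{2/3}\rceil$. Comparison with an integral shows that $\sum_{k>K}k^{-1}e^{-k^3/(600n)^2}\le1/8$. Summing (12) for $k\le K$ and (13) for $k>K$ gives $\mu\le8\sqrt K+\mu/2$, so $\mu\le16\sqrt K$.

For $k>K$, (4) now follows from (13). For $k\le K$, it follows from (12), since $k^3/(600n)^2\le9$. ∎

### I. Proof of Theorem 4

Work in the IC network of Section VI. If $r$ has degree at most $d-1$, every expanded node has at most $d-1$ undiscovered neighbors. Since $(d-1)p\le1$ and $(1-p)^{d-1}\ge1/4$, property (P1) holds.

For (P2), consider an ordered pair of adjacent nodes $x,y$. Let $g_{x,y}$ be the probability that $x$ reaches $U$ in the network with $y$ deleted. For $x\notin U$, the argument of Lemma 4 gives
$$g_{x,y}\le1-\prod_{z\sim x,\ z\ne y}(1-p\,g_{z,x}).$$
Apply (9) and sum over ordered pairs. At most $d|U|$ pairs have $x\in U$, and each $g_{z,x}$ occurs on the right at most $d-1$ times. Since $(d-1)p^2\le1/2$,
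$$\sum\Big(g_{x,y}+\frac{g_{x,y}^2}2\Big)\le\frac32d|U|+\sum\Big(g_{x,y}+\frac{g_{x,y}^2}4\Big).$$
Thus $\sum g_{x,y}^2\le6d|U|$. There are at most $dn$ pairs and $pd\le3/2$, so
$$\mathbb E|R(U)|\le|U|+p\sum g_{x,y}\le|U|+pd\sqrt{6n|U|}\le5\sqrt{n|U|}.$$
Lemma 7 therefore applies.

If $r$ has degree $d$, split its edges into two nonempty groups. Its component is the union of the two components obtained by deleting one group or the other. If it has at least $k$ nodes, one of these has at least $k/2$. Hence every node satisfies
$$\Pr[|\mathcal C(r)|\ge k]\le Ck^{-1/2}e^{-\kappa k^3/n^2}.$$
Finally, if $|\mathcal C_{\max}|\ge k$, then at least $k$ nodes lie in components of size at least $k$. By Markov's inequality, this has probability at most $Cnk^{-3/2}e^{-\kappa k^3/n^2}$. Take $k=An^{2/3}$. ∎

### J. Proof of Lemma 8

Put $N=q-1$. Each expansion finds each undiscovered node independently with probability $1/N$. We may therefore give the $N$ non-source nodes independent geometric indices, specifying the expansion at which they would be found.

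The cascade has size $k$ exactly when $k-1$ indices are at most $k$ and, for every $j<k$, at least $j$ indices are at most $j$. Given the first condition and the nodes involved, these $k-1$ indices are independent with a decreasing mass function on $\{1,\dots,k\}$. They are thus stochastically smaller than uniform indices. The second condition says that they form a parking function, and there are $k^{k-2}$ parking functions of length $k-1$ [19]. Its conditional probability is therefore at least $k^{k-2}/k^{k-1}=1/k$.

Let $\pi=1-(1-1/N)^k$ and $x=(k-1)/N$, and let $\mathrm{KL}$ denote binary relative entropy. By Stirling's formula,
$$\Pr[|R|=k]\ge\frac1k\Pr[\mathrm{Bin}(N,\pi)=k-1]\ge\kappa\,k^{-3/2}e^{-N\,\mathrm{KL}(x\|\pi)}.$$
We have $\pi\ge k/(2N)$, $1-\pi\ge1/8$, and $|x-\pi|\le1/N+k^2/(2N^2)$. Hence
$$N\,\mathrm{KL}(x\|\pi)\le\frac{N(x-\pi)^2}{\pi(1-\pi)}\le\frac{32}k+\frac{8k^3}{N^2}.$$
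Absorbing $e^{-32/k}\ge e^{-16}$ into $\kappa$ completes the proof. ∎
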